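# A branch-and-bound algorithm for the exact equilibria of generic smooth non-convex generalized Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider generalized Nash equilibrium problems on a box with sufficiently smooth, non-convex objectives and inequality constraints, which the players may share in any way. We give a spatial branch-and-bound method and prove that, for almost every quadratic perturbation of such a problem, it either certifies that no equilibrium exists or encloses the set of all exact equilibria within a prescribed Hausdorff distance. No constraint qualification is assumed, and the equilibrium set may be infinite and not closed. For fixed numbers of variables and constraints, the number of boxes is within a logarithmic factor of the covering number of this set. For randomly perturbed analytic data, the expected arithmetic work per box is polylogarithmic. With linear perturbations alone, no rigorous method based on function evaluations has this termination property.

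## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), both the costs and the feasible decisions of each player depend on what the others do. We refer to [8] for a survey.

We consider players $\nu=1,\dots,N$ with variables $x^\nu\in\Omega_\nu=[0,1]^{n_\nu}$ and put $n=\sum_\nu n_\nu$ and $\Omega=[0,1]^n$. Player $\nu$ solves

$$P_\nu(x^{-\nu}):\qquad \min_{x^\nu\in\Omega_\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad g_j(x^\nu,x^{-\nu})\le 0,\ \ j\in J_\nu .$$

The sets $J_\nu$ cover $\{1,\dots,m\}$, and a constraint is *shared* if it belongs to several of them. We call $G=(\theta_1,\dots,\theta_N,g_1,\dots,g_m)$ a game. Its equilibrium set $E=E(G)$ consists of all $x$ for which every $x^\nu$ is a globally minimal point of $P_\nu(x^{-\nu})$. None of the functions is assumed to be convex. Given $\tau>0$, we seek a finite list $\mathcal N$ of boxes with

$$E\ \subseteq\ \bigcup_{X\in\mathcal N}X\ \subseteq\ \{x\mid \operatorname{dist}(x,E)\le\tau\}. \tag{1}$$

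Such a list also decides whether $E$ is empty.

Our starting point is the branch-and-bound method of Kirst, Schwarze and Stein [11] for continuous objectives and $m=0$. Their enclosures converge to $E$, but without a bound on the remaining distance. To obtain a stopping rule they pass to $\varepsilon$-equilibria, and to prove termination they assume that the strict $\varepsilon$-equilibria are dense among these. An $\varepsilon$-equilibrium need not be close to any exact one. They leave general constraints and non-convex GNEPs as open problems.

Schwarze and Stein [17] subsequently used improvement functions to describe a superset of $E$ for non-convex GNEPs, which is exact under regularity assumptions. Outer approximations of minimal point mappings are built on this idea in [18]. An earlier interval method for games is due to Kubica and Woźniak [12]. For polynomial and rational data, semidefinite relaxations find global or local equilibria when there are finitely many candidates [10, 15], a condition which shared constraints typically violate. The branch-and-cut method of [7] finds one equilibrium of a mixed-integer game, or proves that none exists, under structural assumptions. For polynomial data one can also describe $E$ by quantifier elimination. This does not extend to smooth data by approximation alone, because arbitrarily small errors can destroy all equilibria.

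We prove the following for fixed $n$ and $m$ and every game of class $C^{k_0}$, where $k_0$ depends only on $n$ and $m$. Add arbitrarily small independent random quadratic terms to the data, keeping shared constraints shared. Then, almost surely, the perturbed game has these properties.

- Our method terminates with (1) for every $\tau$. It processes $O(1+\operatorname{cov}(E,\tau)\log(1/\tau))$ boxes, where $\operatorname{cov}(E,\tau)$ is the least number of balls of radius $\tau$ that cover $E$ (Theorem 5.5).
- The superset given by improvement functions is exactly the closure of $E$. Moreover, $E$ satisfies a Hölder error bound and is Hölder stable under further changes of the data (Theorem 5.4).

If $\phi$ bounds the densities of the noise, the expected arithmetic work per box is $(\phi/\tau)^{O(1/k)}$ for $C^k$ data with $k\ge k_0$, and polylogarithmic in $\phi/\tau$ for analytic data. We know of no earlier method with the guarantee (1) for generic smooth non-convex games, even for $m=0$. The output is correct whenever the method stops, with or without perturbation. Section 6.2 shows that termination cannot be guaranteed for all games.

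For a single optimization problem, a generic linear perturbation makes all minimal points nondegenerate [21]. With shared constraints, however, the Fritz John points generically form a manifold of positive dimension on which degenerate points can persist [5]. Generic nondegeneracy is known for normalized equilibria with fixed weights [19], but these make up only part of $E$. We therefore do not try to remove degenerate equilibria. We show that verifiable ones are dense, with quantitative bounds.

The argument follows the pattern of generic continuity theorems [4, 9, 24]. It is made quantitative by Yomdin's technique of approximating smooth data by polynomials [25]. The probabilistic model is that of smoothed analysis [20], which has been applied to subdivision methods in [3] and with quadratic noise to local optimization in [2].

Section 2 collects the tools. Section 3 develops a test for the existence of an exact equilibrium, and Section 4 builds the algorithm on it. Section 5 contains the main results. Examples and final remarks follow in Sections 6 and 7.

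We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\nabla_\nu$ for derivatives with respect to $x^\nu$, and $\operatorname{diag}(X)$ and $\operatorname{mid}(X)$ for the diagonal length and midpoint of a box. The letter $C$ denotes positive constants which depend only on $n$ and $m$ and may change from one occurrence to the next. Further dependencies are shown by subscripts.

## 2 Preliminaries

We first describe the perturbations, then a relaxation of $E$, and finally two classical facts about polynomials.

### 2.1 The perturbation model

All data are defined on a neighborhood of $\widehat\Omega=[-1,2]^n$. By $\|G\|_{C^k}$ we mean the largest modulus on $\widehat\Omega$ of a partial derivative of order at most $k$ of a function in $G$. A game is *admissible* if it is of class $C^3$ with $\|G\|_{C^3}\le 10n$.

The *owners* of a function are $M(\theta_\nu)=\{\nu\}$ and $M(g_j)=\{\nu\mid j\in J_\nu\}$. The game $G_p$ arises by replacing each function $f$ of $G$ with

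$$f(x)+b_f+\sum_{\nu\in M(f)}\big(c_{f,\nu}^\top x^\nu+a_f\|x^\nu\|^2\big), \tag{2}$$

where $p\in\mathbb R^q$ collects all coefficients. The box is not perturbed, and a standard Nash game remains a standard Nash game. We have $(G_p)_{p'}=G_{p+p'}$. If $\|G\|_{C^3}\le2$ and $\|p\|_\infty\le1$, then $\|G_p\|_{C^3}\le9n$.

**Assumption 2.1.** *The game $G$ is of class $C^{k_0}$ with $\|G\|_{C^{k_0}}\le1$, where $k_0=k_0(n,m)$ is defined in (10) below. The entries of $p$ are independent, take values in $[-1,1]$, and have densities bounded by $\phi\ge1$.*

The norm bound is a normalization, since multiplying all data by a positive number does not change $E$. Uniform noise on $[-\sigma,\sigma]$ with any $0<\sigma\le1$ is covered by $\phi=1/\sigma$.

### 2.2 Improvement functions

Following [17], we use the improvement functions

$$\psi_\nu(x,y)=\max\Big\{\theta_\nu(y,x^{-\nu})-\theta_\nu(x),\ \max_{j\in J_\nu}g_j(y,x^{-\nu})\Big\}.$$

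For $\eta\ge0$ let

$$W_\eta(G)=\{x\in\Omega\mid g_j(x)\le\eta\ \text{ for all } j\le m,\quad \psi_\nu(x,y)\ge-\eta\ \text{ for all }\nu\text{ and }y\in\Omega_\nu\}.$$

These sets are compact and nested, and $E\subseteq W_0=\bigcap_{\eta>0}W_\eta$. The set $W_0$ can be larger than $E$, because it ignores improving deviations that are feasible but not strictly feasible. For $m=0$, $W_\eta$ is the set of $\eta$-Nash equilibria. Clearly,

$$\|G-G'\|_{C^0}\le e\quad\Longrightarrow\quad W_\eta(G)\subseteq W_{\eta+2e}(G'). \tag{3}$$

### 2.3 Polynomial models

Let $\Pi_Df$ be the tensor Chebyshev interpolant of $f$ on $\widehat\Omega$, of degree $D\ge2$ in each variable. For $k\ge8$,

$$\|f-\Pi_Df\|_{C^3}\le C_kD^{7-k}\|f\|_{C^k}. \tag{4}$$

Indeed, Jackson's theorem and the logarithmic growth of the univariate Lebesgue constants bound the $C^0$ error by $C_kD^{1-k}\|f\|_{C^k}$. Markov's inequality, applied to $\Pi_{2D}f-\Pi_Df$, costs a factor $CD^6$, and summation over $D,2D,4D,\dots$ gives (4). If $f$ is analytic near $\widehat\Omega$, Bernstein's theorem and the same argument show that the $C^3$ error decays geometrically in $D$. See [22, 23] for these tools. Since $\Pi_D$ reproduces quadratics, $G$ and $G_p$ have the same interpolation error.

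We also use effective quantifier elimination [1, 16]. Consider a first-order formula over the reals with a bounded number of variables and polynomial inequalities, of degree $O(D)$ and with arbitrary real coefficients. An equivalent quantifier-free formula, with $D^{O(1)}$ polynomials of degree $D^{O(1)}$, can be computed with $D^{O(1)}$ arithmetic operations and comparisons.

The size of every formula below is bounded in terms of $n$ and $m$. We may thus fix an integer $\kappa=\kappa(n,m)\ge1$ such that, for these formulas and games of degree at most $D$ in each variable:

- interpolating the game and deciding the sentences of Section 4.1 takes at most $D^\kappa$ operations;
- a formula with one free variable defines a union of at most $D^\kappa$ intervals, where points count as intervals.

Work is measured in the real number model. We count arithmetic operations, comparisons and function evaluations, and regard the Chebyshev nodes as given.

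## 3 An existence test for exact equilibria

This section gives conditions which tolerate small errors and nevertheless imply that an exact equilibrium is nearby. The approach resembles verification methods for nonlinear equations [14]. Here the equations may be underdetermined, and global optimality must be verified as well.

### 3.1 The notion of a certificate

We write the bounds $-x_i\le0$ and $x_i-1\le0$ as constraints $g_{m+1},\dots,g_{m+2n}$. Let $\bar J_\nu$ consist of $J_\nu$ and the bounds of player $\nu$. A *pattern* is a family of sets $I_\nu\subseteq\bar J_\nu$ with $|I_\nu|\le n_\nu$. For a pattern and multipliers $\lambda=(\lambda^\nu_j)_{\nu,\,j\in I_\nu}$, put $A=\bigcup_\nu I_\nu$ and

$$L_\nu(x,\lambda)=\theta_\nu(x)+\sum_{j\in I_\nu}\lambda_j^\nu g_j(x),\qquad F(x,\lambda)=\big((\nabla_\nu L_\nu(x,\lambda))_{\nu},\ (g_j(x))_{j\in A}\big).$$

A shared constraint contributes only one component to $F$, although it may carry several multipliers.

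**Definition 3.1.** *Let $\rho>0$ and $\eta\ge0$. A pair $(x,\lambda)$ with $x\in\Omega$, together with a pattern, is a $(\rho,\eta)$-certificate at $x$ if for all $\nu$:*

- (C1) $\rho\le\lambda_j^\nu\le1/\rho$ for $j\in I_\nu$;
- (C2) $\nabla_\nu^2L_\nu(x,\lambda)+\rho^{-1}\sum_{j\in I_\nu}\nabla_\nu g_j(x)\nabla_\nu g_j(x)^\top\succeq\rho\,\mathrm{Id}$;
- (C3) $\psi_\nu(x,y)\ge\rho\|y-x^\nu\|^2-\eta$ for all $y\in\Omega_\nu$;
- (C4) $\|F(x,\lambda)\|\le\eta$;
- (C5) $g_j(x)\le-\rho$ for $j\in\{1,\dots,m+2n\}\setminus A$;
- (C6) $\|F'(x,\lambda)^\top v\|\ge\rho\|v\|$ for all $v$, where $F'$ is the Jacobian with respect to $(x,\lambda)$.

*We denote by $E^\rho(G)$ the set of points with a $(\rho,0)$-certificate. The points of $\bigcup_{\rho>0}E^\rho(G)$ are called regular equilibria.*

All conditions become weaker when $\rho$ decreases or $\eta$ increases. We have $E^\rho\subseteq E$: conditions (C4) and (C5) give feasibility, and by (C3) every deviation is infeasible or strictly worse.

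### 3.2 From certificates to equilibria

In this subsection all games are admissible and $0<\rho\le\rho_0$. The constant $\rho_0=\rho_0(n,m)$ is chosen so small that the finitely many inequalities of the form $C\rho\le1$ used here and below hold.

**Lemma 3.2.** *Let $(x,\lambda)$ be a $(\rho,\eta)$-certificate of $G$, and let $e\le\rho^4$. If $\|G'-G\|_{C^2}\le e$, $x'\in\Omega$ and $\|(x',\lambda')-(x,\lambda)\|\le e$, then $(x',\lambda')$ is a $(\rho/2,\ \eta+e/\rho^2)$-certificate of $G'$ with the same pattern.*

*Proof.* By (C1) and admissibility, every scalar, vector and matrix in (C1)–(C6) changes by at most $Ce/\rho\le e/\rho^2\le\rho/2$. Replacing $\rho^{-1}$ with $2\rho^{-1}$ only increases the matrix in (C2). □

The next lemma removes the error from the global condition (C3).

**Lemma 3.3.** *Let $x\in\Omega$ and $F(x,\lambda)=0$, and let (C1)–(C3) hold with $\eta\le\rho^8$. Then $\psi_\nu(x,y)\ge\rho^3\|y-x^\nu\|^2$ for all $\nu$ and $y\in\Omega_\nu$.*

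*Proof.* Put $r=\|y-x^\nu\|$. For $r\ge\rho^3$, condition (C3) gives $\psi_\nu(x,y)\ge(\rho-\rho^2)r^2\ge\rho^3r^2$. The case $r=0$ is trivial.

Let $0<r<\rho^3$ and suppose $\psi_\nu(x,y)<\rho^3r^2$. Then the numbers $v_0=\theta_\nu(y,x^{-\nu})-\theta_\nu(x)$ and $v_j=g_j(y,x^{-\nu})$, $j\in I_\nu$, are at most $\rho^3r^2$. For bounds this holds because $y\in\Omega_\nu$.

Consider $L_\nu+(2\rho)^{-1}\sum_{j\in I_\nu}g_j^2$ as a function of player $\nu$'s variables. It is stationary at $x^\nu$, its Hessian there is the matrix in (C2), and its third derivatives are bounded by $C/\rho$. Hence

$$v_0+\sum_{j\in I_\nu}v_j\Big(\lambda_j^\nu+\frac{v_j}{2\rho}\Big)\ \ge\ \frac\rho2r^2-\frac C\rho r^3\ \ge\ \Big(\frac\rho2-C\rho^2\Big)r^2.$$

Since $|v_j|\le Cr\le C\rho^3$, each bracket on the left lies in $[0,2/\rho]$. The left-hand side is therefore at most $C\rho^2r^2$, a contradiction. □

**Proposition 3.4.** *If $G$ has a $(\rho,\eta)$-certificate at $x$ with $\eta\le\rho^{12}$, then $E^{\rho^4}(G)$ contains a point within distance $2\eta/\rho$ of $x$.*

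*Proof.* Put $\zeta=(x,\lambda)$. By (C6), $F'(\zeta)$ has a right inverse $T$ with $\|T\|\le1/\rho$. The second derivatives of $F$ are bounded by $C/\rho$ on the unit ball around $\zeta$. For $\|v\|\le2\eta$ we obtain

$$\|v-F(\zeta+Tv)\|\le\|F(\zeta)\|+C\eta^2/\rho^3\le2\eta .$$

By Brouwer's theorem, $v\mapsto v-F(\zeta+Tv)$ has a fixed point in this ball. Thus $F$ has a zero $(\bar x,\bar\lambda)$ within distance $2\eta/\rho$ of $\zeta$.

At $\bar x$ the constraints in $A$ vanish, and the others are negative by (C5). In particular, $\bar x\in\Omega$. By Lemma 3.2, $(\bar x,\bar\lambda)$ is a $(\rho/2,3\rho^9)$-certificate. As $3\rho^9\le(\rho/2)^8$, Lemma 3.3 gives (C3) with error zero and constant $(\rho/2)^3\ge\rho^4$. □

## 4 The branch-and-bound algorithm

The method branches on a cube only after it has proved that an exact equilibrium lies nearby. This prevents the accumulation of unresolved boxes known as the cluster problem [6]. Throughout this section, $\|G\|_{C^3}\le9n$.

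### 4.1 Discarding and inclusion tests

Let $X\subseteq\Omega$ be a cube, $w=\operatorname{diag}(X)$ and $\rho\le\min\{\rho_0,w\}$. We need two tests of precision $\rho$.

- **(D)** The *discarding test* succeeds whenever $X\cap W_\rho=\emptyset$, and only if $X\cap W_0=\emptyset$.
- **(I)** The *inclusion test* succeeds whenever $E^\rho$ has a point within distance $w$ of $\operatorname{mid}(X)$, and only if $E$ has a point within distance $2w$ of $\operatorname{mid}(X)$.

**Lemma 4.1.** *Let $Q$ be a polynomial game with $\|Q-G\|_{C^3}\le\rho^{15}$. Then the condition $X\cap W_{\rho/2}(Q)=\emptyset$ is a discarding test. The existence of a $(\rho/2,\rho^{13})$-certificate of $Q$ within distance $w$ of $\operatorname{mid}(X)$ is an inclusion test.*

*Proof.* By (3), $W_0(G)\subseteq W_{\rho/2}(Q)\subseteq W_\rho(G)$, which proves (D). By Lemma 3.2, a $(\rho,0)$-certificate of $G$ is a $(\rho/2,\rho^{13})$-certificate of $Q$. Conversely, such a certificate of $Q$ is a $(\rho/4,5\rho^{13})$-certificate of $G$. Proposition 3.4 then gives an equilibrium within distance $40\rho^{12}\le w$ of its base point. □

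Both conditions are first-order sentences of bounded size. We take $Q=\Pi_DG$, with $D$ chosen from a known bound on the interpolation error. By Section 2.3, the cost of the two tests is at most

$$C_{G,k}\,\rho^{-15\kappa/(k-7)}\ \text{ for }C^k\text{ data with }k\ge8,\qquad C_G\log^\kappa(1/\rho)\ \text{ for analytic data}. \tag{5}$$

**Remark 4.2.** The tests can also be carried out for $C^3$ data without quantifier elimination, at the higher cost $\rho^{-O(n)}$. Use $\rho^{15}$-nets for $x$, $y$ and $(x,\lambda)$. Discard $X$ if each of its net points violates an inequality defining $W_{\rho/2}(G)$, with $y$ restricted to the net. For inclusion, search the net within distance $w+\rho^{15}$ of $\operatorname{mid}(X)$ for a $(\rho/2,\rho^{13})$-certificate, checking (C3) on the net only. Such a point is a $(\rho/2,2\rho^{13})$-certificate. Properties (D) and (I) follow from Lipschitz continuity, Lemma 3.2 and Proposition 3.4.

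### 4.2 Formal description of the algorithm

> **Algorithm 1: Branch-and-bound method for non-convex GNEPs**
>
> **Input:** a game and a tolerance $0<\tau\le1/2$.
>
> **Output:** a list $\mathcal N$ satisfying (1).
>
> **Initialization:** put $\mathcal L:=\{\Omega\}$ and $\mathcal N:=\emptyset$.
>
> **While** $\mathcal L\ne\emptyset$:
>
> - *Step 1:* Remove a cube $X$ from $\mathcal L$ and put $\rho:=\min\{\rho_0,\operatorname{diag}(X)\}$.
> - *Step 2:* Apply both tests to $X$. As long as neither succeeds, halve $\rho$ and apply them again.
> - *Step 3:* If the discarding test has succeeded, drop $X$. Otherwise call $X$ *accepted*.
> - *Step 4:* If $X$ is accepted and $3\operatorname{diag}(X)\le\tau$, add it to $\mathcal N$. If $X$ is accepted and larger, bisect all its edges and add the $2^n$ subcubes to $\mathcal L$.

### 4.3 A termination property

**Theorem 4.3.** *Let $\|G\|_{C^3}\le9n$, and let the tests satisfy (D) and (I).*

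(a) *If Algorithm 1 terminates, its output satisfies (1). In particular, $\mathcal N=\emptyset$ if and only if $E=\emptyset$.*

(b) *It processes at most $1+C\operatorname{cov}(E,\tau)\log(1/\tau)$ cubes.*

(c) *It terminates for every $\tau$ if the regular equilibria are dense in $W_0$.*

*Proof.* (a) No dropped cube meets $E$. Every point of an accepted cube $X$ is within distance $3\operatorname{diag}(X)$ of $E$.

(b) All processed cubes have a diagonal $w>\tau/6$, so there are at most $C\log(1/\tau)$ levels. Cover $E$ by $\operatorname{cov}(E,\tau)$ balls of radius $\tau$. The midpoint of an accepted cube is within distance $2w+\tau\le8w$ of one of the centers. Hence each level has at most $C\operatorname{cov}(E,\tau)$ accepted cubes. Every processed cube other than $\Omega$ is a child of an accepted one.

(c) By (b) it suffices to show that Step 2 always ends. If $X\cap W_0=\emptyset$, compactness gives $X\cap W_\rho=\emptyset$ for small $\rho$. Otherwise some regular equilibrium lies within distance $\operatorname{diag}(X)$ of $\operatorname{mid}(X)$, and it belongs to $E^\rho$ for all small $\rho$. □

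## 5 Generic termination and smoothed complexity

We now prove that the density condition in Theorem 4.3(c) holds almost surely. Section 5.1 shows that any approximate equilibrium, however degenerate, can be turned into a well-conditioned exact one by a small perturbation of the form (2). That perturbation depends on the point. Section 5.2 passes from it to a random perturbation, and Section 5.3 draws the conclusions.

### 5.1 Regularization of a single point

Put $\beta=135n(3n+4)$.

**Proposition 5.1.** *There are $t_0,C_1>0$, depending only on $n$ and $m$, with the following property. Let $\|G\|_{C^3}\le9n$, $0<t\le t_0$ and $x\in W_{t^3}(G)$. Then there are $p$ and $z$ with*

$$\|p\|_\infty\le C_1t,\qquad\|z-x\|\le C_1t,\qquad z\in E^{t^\beta}(G_p).$$

*Proof.* We use the scales

$$s=t^3,\qquad\gamma=t^{3n+4},\qquad\rho_1=\gamma^5,\qquad\omega=\rho_1^9,$$

so that $t^\beta=\omega^{3n}$. The number $t_0\le\rho_0$ is taken small enough to absorb constants. In Steps 1 and 2 each player regularizes a private copy of its constraints. Step 3 merges the copies into one game, and Step 4 secures (C6).

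*Step 1: An auxiliary problem for each player.* Fix $\nu$ and define

$$f_0(y)=\theta_\nu(y,x^{-\nu})+t\|y-x^\nu\|^2,$$

$$f_j(y)=g_j(y,x^{-\nu})+t\|y-x^\nu\|^2+c_j^\top(y-x^\nu)-b_j,\qquad j\in J_\nu.$$

For the bounds of player $\nu$ put $f_j=g_j$. We claim that $b_j\in[s,2s]$ and $c_j\in[0,s]^{n_\nu}$ can be chosen as follows. For every closed face $\Phi$ of $\Omega_\nu$, including $\Omega_\nu$ itself, every $y\in\Phi$ and every $S\subseteq J_\nu$,

$$|f_j(y)|\le\gamma\ \text{ for all }j\in S\quad\Longrightarrow\quad\Big\|\sum_{j\in S}\mu_j\nabla_\Phi f_j(y)\Big\|\ge\gamma\|\mu\|\ \text{ for all }\mu\in\mathbb R^S. \tag{6}$$

Here $\nabla_\Phi$ is the gradient with respect to the free coordinates of $\Phi$.

To see this, choose all $b_j$ and $c_j$ independently and uniformly. Fix $\Phi$ of dimension $d$. It suffices to consider $1\le|S|\le d+1$, since any $d+1$ vectors in $\mathbb R^d$ are dependent. Take a $\gamma$-net of $\Phi$ with at most $C\gamma^{-d}$ points. If (6) fails for $S$, then two things happen at some net point:

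- one of the gradients $\nabla_\Phi f_j$, $j\in S$, is within $C\gamma$ of the span of the others;
- $|f_j|\le C\gamma$ for all $j\in S$.

The first event depends only on the $c_j$ and has probability at most $C(\gamma/s)^{d-|S|+1}$. Given the $c_j$, the second has probability at most $C(\gamma/s)^{|S|}$. Summing over net points, faces and sets $S$ bounds the failure probability by $C\gamma s^{-n-1}=Ct<1$. This proves the claim.

*Step 2: Its minimal point.* Minimize $f_0$ subject to $f_j\le0$, $j\in\bar J_\nu$. The point $x^\nu$ is feasible because $g_j(x)\le s\le b_j$, so there is a globally minimal point $\bar y$. From $f_0(\bar y)\le\theta_\nu(x)$ and $f_j(\bar y)\le0$ we get

$$\psi_\nu(x,\bar y)+t\|\bar y-x^\nu\|^2\le Cs.$$

Since $\psi_\nu(x,\bar y)\ge-s$, it follows that $\|\bar y-x^\nu\|\le Ct$.

Let $B$ have as columns the gradients of all constraints active at $\bar y$, including bounds. Then $\|B\mu\|\ge\gamma\|\mu\|/C$ for all $\mu$. Indeed, (6) on the smallest face containing $\bar y$ controls the entries of $\mu$ indexed by $J_\nu$, and the remaining coordinates of $B\mu$ then control those indexed by bounds.

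Thus the linear independence constraint qualification holds at $\bar y$. There are multipliers $0\le\mu_j\le C/\gamma$, zero for inactive constraints, such that $\Lambda=f_0+\sum_j\mu_jf_j$ is stationary at $\bar y$. Its Hessian $H=\nabla^2\Lambda(\bar y)$ is positive semidefinite on $\ker B^\top$, and $\|H\|\le C/\gamma$. The component $v_\perp$ of a vector $v$ orthogonal to this kernel satisfies $\|v_\perp\|\le C\|B^\top v\|/\gamma$. Therefore

$$v^\top Hv\ge-3\|H\|\,\|v\|\,\|v_\perp\|\ge-t\|v\|^2-Ct^{-1}\gamma^{-4}\|B^\top v\|^2,$$

which implies

$$H+\rho_1^{-1}BB^\top\succeq-t\,\mathrm{Id}. \tag{7}$$

Put $I_\nu=\{j\in\bar J_\nu\mid f_j(\bar y)>-\omega\}$. Let $\Phi_\nu$ be the face on which the bounds in $I_\nu$ are active, and let $z^\nu$ be the projection of $\bar y$ onto it. Then $\|z^\nu-\bar y\|\le C\omega$, and $|f_j(z^\nu)|\le C\omega\le\gamma$ for $j\in I_\nu$. By (6),

$$|I_\nu\cap J_\nu|\le\dim\Phi_\nu, \tag{8}$$

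so that $|I_\nu|\le n_\nu$. Finally define

$$\lambda_j^\nu=\mu_j+t\quad(j\in I_\nu),\qquad f_*=f_0-t\sum_{j\in I_\nu}f_j.$$

Then $\Lambda=f_*+\sum_{j\in I_\nu}\lambda_j^\nu f_j$, and (C1) holds with $\rho_1$.

*Step 3: Assembling one game.* We add a superscript $\nu$ where necessary. Put $z=(z^1,\dots,z^N)$ and $A=\bigcup_\nu I_\nu$. Note that $\|z-x\|\le Ct$.

The owners of a shared constraint have assigned different values to it. We choose a common value which is at least as restrictive as each of these. For $j\le m$ put

$$v_j=0\ \text{ if }j\in A,\qquad v_j=\max_{\nu\in M(g_j)}f_j^\nu(\bar y^\nu)\le-\omega\ \text{ if }j\notin A.$$

For every owner $\nu$ we have $v_j\ge f_j^\nu(\bar y^\nu)\ge f_j^\nu(z^\nu)-C\omega$. Moreover $|v_j-g_j(z)|\le Ct$, since all numbers $f_j^\nu(\bar y^\nu)$ are within $Ct$ of $g_j(z)$ and one of them is within $\omega$ of $v_j$.

For each $j\in A$ choose a player $\nu(j)$ with $j\in I_{\nu(j)}$. By (8), we can assign distinct coordinates to the indices $j\in A$ with $j\le m$, the coordinate of $j$ being a free coordinate of $\Phi_{\nu(j)}$. Let $u_j\in\mathbb R^n$ be the corresponding unit vector, and put $u_j=0$ for all other $j$. We write $u_j^\nu$ for the block of player $\nu$.

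Let $K$ be a constant to be fixed shortly, and let $\xi\in[0,\omega]$. Define a game $\widetilde G=G_p$ by the quadratic coefficients $a_{g_j}=Kt$ and $a_{\theta_\nu}=Kt+\xi/2$, together with the conditions

$$\widetilde g_j(z)=v_j,\qquad\nabla_\nu\widetilde g_j(z)=\nabla f_j^\nu(z^\nu)+\xi u_j^\nu\qquad(j\le m,\ \nu\in M(g_j)),$$

$$\widetilde\theta_\nu(z)=\theta_\nu(z),\qquad\nabla_\nu\widetilde\theta_\nu(z)=-\sum_{j\in I_\nu}\lambda_j^\nu\nabla_\nu\widetilde g_j(z).$$

Bounds are unchanged. The gradient conditions of different owners concern different variables, so these conditions determine the remaining coefficients in (2). By construction, $F(z,\lambda)=0$ for $\widetilde G$, and (C5) holds with $\omega$.

Since $\|\nabla\Lambda(z^\nu)\|\le C\omega/\gamma$ and $\lambda_j^\nu\le C/\gamma$, we have

$$\|\nabla_\nu\widetilde\theta_\nu(z)-\nabla f_*(z^\nu)\|\le C\omega/\gamma.$$

Hence all prescribed values and gradients are within $Ct$ of those of $G$ at $z$.

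On $\Omega_\nu$, the Hessians of $f_j$ and $f_*$ differ from those of $g_j(\cdot,z^{-\nu})$ and $\theta_\nu(\cdot,z^{-\nu})$ by at most $Ct$, where $C$ does not depend on $K$. We can therefore fix $K=K(n,m)$ such that

$$\nabla^2\big(\widetilde g_j(\cdot,z^{-\nu})-f_j\big)\succeq4t\,\mathrm{Id}\quad(j\in J_\nu),\qquad\nabla^2\big(\widetilde\theta_\nu(\cdot,z^{-\nu})-f_*\big)\succeq4t\,\mathrm{Id} \tag{9}$$

on $\Omega_\nu$. Now $\|p\|_\infty\le Ct$, and $\widetilde G$ is admissible.

By (9) and (7), the matrix in (C2), formed with $\rho_1$, is bounded below by

$$H+\rho_1^{-1}BB^\top+(4t-C\omega/\rho_1)\,\mathrm{Id}\ \succeq\ 2t\,\mathrm{Id}.$$

So (C2) holds with $\rho_1$. Next, (9) and Taylor's formula give, for $y\in\Omega_\nu$,

$$\widetilde g_j(y,z^{-\nu})\ge f_j(y)+2t\|y-z^\nu\|^2-C\omega\qquad(j\in J_\nu),$$

$$\widetilde\theta_\nu(y,z^{-\nu})-\widetilde\theta_\nu(z)\ge f_*(y)-f_*(z^\nu)+2t\|y-z^\nu\|^2-C\omega/\gamma.$$

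If $f_j(y)>0$ for some $j\in J_\nu$, we use the first inequality. Otherwise $y$ is feasible for the auxiliary problem, so that

$$f_*(y)\ge f_0(y)\ge f_0(\bar y)\ge f_*(z^\nu)-C\omega,$$

and we use the second. In both cases (C3) holds with constant $\rho_1$ and error $C\omega/\gamma\le\rho_1^8$. By Lemma 3.3, (C3) then holds with constant $\rho_1^3$ and error zero. This is true for every $\xi\in[0,\omega]$.

*Step 4: The choice of $\xi$.* Let $\Sigma(\xi)$ be the square submatrix of $F'(z,\lambda)$ formed by the columns for $x$ and for $\lambda_j^{\nu(j)}$, $j\in A$. Its order is at most $2n$, and $\|\Sigma(\xi)\|\le C/\gamma$. With $U=(u_j)_{j\in A}$ we have

$$\Sigma(\xi)=\Sigma(0)+\xi\begin{pmatrix}\mathrm{Id}&U\\U^\top&0\end{pmatrix}.$$

A bound in $A$ contributes one row and one column, each with a single nonzero entry $\pm1$. Expanding the determinant along these deletes the bound and its coordinate. What remains of $U$ has distinct unit vectors as columns, so the remaining coefficient matrix of $\xi$ has determinant $\pm1$. Up to sign, $\det\Sigma(\xi)$ is therefore a monic polynomial of degree at most $2n$.

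One of the $2n+1$ points $i\omega/(2n)$, $i=0,\dots,2n$, has distance at least $\omega/(4n)$ from all its complex roots. For this $\xi$ we have $|\det\Sigma(\xi)|\ge(\omega/(4n))^{2n}$. The smallest singular value of $\Sigma(\xi)$ is then at least $(\omega\gamma/C)^{2n}\ge\omega^{3n}$. This proves (C6), and $(z,\lambda)$ is an $(\omega^{3n},0)$-certificate of $\widetilde G$. □

### 5.2 From one perturbation to almost all

Proposition 5.1 places a good parameter near every bad one. This alone does not make the bad parameters rare, since the boundary of a set can have positive measure. For semialgebraic sets we have the following elementary tube estimate.

**Lemma 5.2.** *Let $R\subseteq\mathbb R^q$ be defined by a formula as in Section 2.3, and let $p$ be distributed as in Assumption 2.1. Then, for $r>0$,*

$$\mathbb P\big[p\in(R+[-r,r]^q)\setminus R\big]\le2q\phi rD^\kappa.$$

*Proof.* Let $R_i$ be obtained by thickening $R$ by $[-r,r]$ in the first $i$ coordinates. These sets are again defined by formulas of bounded size. A line parallel to the $i$-th axis thus meets $R_{i-1}$ in at most $D^\kappa$ intervals, and it meets $R_i\setminus R_{i-1}$ in a set of length at most $2rD^\kappa$. Condition on the entries of $p$ other than the $i$-th, and sum over $i$. □

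We now fix the order of smoothness,

$$k_0=7+300\beta\kappa. \tag{10}$$

For a cube $X\subseteq\Omega$ with diagonal $w$, let $\mathcal B(X,t)$ be the event that $X$ meets $W_{t^4}(G_p)$, but $E^{t^{5\beta}}(G_p)$ has no point within distance $w$ of $\operatorname{mid}(X)$.

**Proposition 5.3.** *There is a constant $C_2=C_2(n,m)$ such that, under Assumption 2.1,*

$$\mathbb P[\mathcal B(X,t)]\le C\phi\sqrt t\qquad\text{for }0<t\le w/C_2.$$

*Proof.* Choose $C_2$ so large that $t\le t_0$ and $\max\{C_1,1\}\,t\le w/4$. Put $\rho=t^\beta$. By (4) there is a polynomial game $Q$, independent of $p$, with $\|Q-G\|_{C^3}\le\rho^{15}$ and degree $D\le Ct^{-15\beta/(k_0-7)}$. By (10), $D^\kappa\le Ct^{-1/2}$. Define the semialgebraic set

$$R=\{p\in\mathbb R^q\mid E^\rho(Q_p)\text{ has a point within distance }3w/4\text{ of }\operatorname{mid}(X)\}.$$

Suppose that $\mathcal B(X,t)$ occurs. By (3), $X$ meets $W_{t^3}(Q_p)$. Proposition 5.1, applied to $Q_p$, gives $p'$ with $\|p'\|_\infty\le C_1t$ and $p+p'\in R$.

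On the other hand, $p\notin R$. Otherwise Lemma 3.2 would turn the certificate of $Q_p$ into a $(\rho/2,\rho^{13})$-certificate of $G_p$. Proposition 3.4 would then give a point of $E^{\rho^5}(G_p)$ within distance $3w/4+4\rho^{12}\le w$ of $\operatorname{mid}(X)$.

Thus $p\in(R+[-C_1t,C_1t]^q)\setminus R$. By Lemma 5.2 this has probability at most $C\phi tD^\kappa\le C\phi\sqrt t$. □

### 5.3 Proof of termination and complexity bounds

We begin with the structure of the equilibrium set. Put $\alpha=1/(150(n+1)\beta)$.

**Theorem 5.4.** *Under Assumption 2.1, the following statements hold almost surely.*

(a) *The regular equilibria of $G_p$ are dense in $W_0(G_p)$. In particular, $W_0(G_p)=\operatorname{cl}E(G_p)$.*

(b) *There is $e_0>0$, depending on $G$ and $p$, with the following property. If $0<e\le e_0$ and $G'$ is an admissible game with the same sets $J_\nu$ and $\|G'-G_p\|_{C^2}\le e$, then the sets*

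$$E(G_p),\qquad W_e(G_p),\qquad E(G')$$

*are either all empty or pairwise within Hausdorff distance $6e^\alpha$.*

*Proof.* The $2^{ln}$ dyadic cubes of level $l$ have diagonal $w_l=2^{-l}\sqrt n$. For $l\ge2$ put $t_l=w_l^{2n+2}$ and $\rho_l=t_l^{5\beta}$. For large $l$, Proposition 5.3 bounds the probability that $\mathcal B(X,t_l)$ occurs for some cube of level $l$ by $C\phi2^{-l}$. By the Borel–Cantelli lemma, almost surely and for all large $l$,

$$\text{every point of }W_{t_l^4}(G_p)\text{ is within }2w_l\text{ of a point of }E^{\rho_l}(G_p). \tag{11}$$

Since $E^{\rho_l}\subseteq E\subseteq W_0$ and $W_0$ is closed, this proves (a).

For small $e$, let $l$ be the largest level with $e\le\rho_l^{15}=w_l^{1/\alpha}$. Then $w_l\le2e^\alpha$. By (3), all three sets in (b) lie in $W_{2e}(G_p)\subseteq W_{t_l^4}(G_p)$. Every point of $E^{\rho_l}(G_p)$ belongs to the first two sets. By Lemma 3.2 and Proposition 3.4 it is also within $4\rho_l^{12}\le w_l$ of the third. By (11), each point of any of the three sets is therefore within $3w_l$ of each of the others. □

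We can now state the main result.

**Theorem 5.5.** *Let Assumption 2.1 hold, and apply Algorithm 1 to $G_p$ with the tests of Lemma 4.1.*

(a) *Almost surely, for every $0<\tau\le1/2$, the algorithm terminates with a list satisfying (1) for $E=E(G_p)$, after processing at most $1+C\operatorname{cov}(E,\tau)\log(1/\tau)$ cubes.*

(b) *Let $Z$ be the largest number of operations spent on a single cube. There is $c=c(n,m)$ such that*

$$\mathbb E Z\le C_{G,k}\,(\phi/\tau)^{c/k}\quad\text{if }G\text{ is of class }C^k,\ k\ge k_0,$$

$$\mathbb E Z\le C_G\log^c(\phi/\tau)\quad\text{if }G\text{ is analytic near }\widehat\Omega.$$

*Here the algorithm is given the corresponding bound on the interpolation error from Section 2.3. The constants depend on $G$ only through this bound.*

*Proof.* Part (a) follows from Theorems 4.3 and 5.4(a).

For (b), let $\rho_*$ be the smallest precision used during the run, and let $t\le\tau/(6C_2)$. There are at most $C\tau^{-n}$ dyadic cubes with diagonal greater than $\tau/6$. If $\mathcal B(X,t)$ occurs for none of them, then by (D) and (I) Step 2 ends at the latest when $\rho\le t^{5\beta}$. The initial value of $\rho$ is at least $t^{5\beta}$. Hence

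$$\mathbb P\big[\rho_*<t^{5\beta}/2\big]\le C\phi\tau^{-n}\sqrt t.$$

For $u\ge1$ choose $t=(\tau/\phi)^{2n}/(C_3u^2)$ with a sufficiently large constant $C_3$. The right-hand side is then at most $1/u$. Consequently,

$$1/\rho_*\le C\big((\phi/\tau)^nY\big)^{10\beta}$$

for a random variable $Y\ge1$ with $\mathbb P[Y>u]\le1/u$.

Now sum (5) over the successive halvings of $\rho$, recalling that the interpolation error does not depend on $p$. For $C^k$ data this gives

$$Z\le C_{G,k}\big((\phi/\tau)^nY\big)^{150\beta\kappa/(k-7)}.$$

By (10) the exponent is at most $1/2$, and $\mathbb E\sqrt Y\le2$. For analytic data we obtain $Z\le C_G\log^{\kappa+1}(1/\rho_*)$, and the claim follows from $\mathbb P[\log Y>u]\le\exp(-u)$. □

Any cover of $E$ by boxes of diagonal at most $\tau$ has at least $\operatorname{cov}(E,\tau)$ members. For analytic data, the total work thus exceeds the size of the smallest such output, plus one, by a factor of polylogarithmic expectation.

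The last result bounds this size. It is a quantitative version of the dimension count in [5].

**Proposition 5.6.** *Let Assumption 2.1 hold and put $d^*=\sum_{j=1}^m(|M(g_j)|-1)$. Then, for $0<\tau\le1/2$,*

$$\mathbb E\operatorname{cov}(E(G_p),\tau)\le C\phi^{n+m}\tau^{-d^*}.$$

*If no constraint is shared, $E(G_p)$ is almost surely finite, and Algorithm 1 processes at most $C\phi^{n+m}\log(1/\tau)$ cubes in expectation.*

*Proof.* Let an equilibrium $x$ lie in the relative interior of a face $\Phi$ of $\Omega$ of dimension $d$, and let $S\subseteq\{1,\dots,m\}$ be its active set. By the Fritz John conditions, each player $\nu$ has a nontrivial nonnegative combination of its objective and active constraints whose gradient in its free coordinates vanishes. Normalize the largest weight to one, and call the corresponding function $h_\nu$.

Together with the active constraints this gives $d+|S|$ equations. The unknowns are $x\in\Phi$ and $r=\sum_{j\in S}|M(g_j)|$ weights in $[0,1]$.

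For each of the at most $C$ choices of $\Phi$, $S$ and $(h_\nu)$, take a $\tau$-net of $\Phi\times[0,1]^r$ with at most $C\tau^{-d-r}$ points. The balls of radius $\tau$ around the $x$-parts of the net points with residual at most $C\tau$ cover $E(G_p)$.

At a fixed net point, each of the $d$ gradient equations contains its own entry of a vector $c_{h_\nu,\nu}$ with coefficient one. None of them contains a constant term $b_{g_j}$. Conditioning successively, we see that the residual is at most $C\tau$ with probability at most $(C\phi\tau)^{d+|S|}$. Since $r-|S|\le d^*$, the bound follows. For $d^*=0$, let $\tau\to0$ and use monotone convergence and Theorem 4.3(b). □

## 6 Illustrative examples

The first example shows the kind of set which the method can enclose. The other two concern the limits of Theorem 5.5. We omit the positive factors needed to normalize the data.

### 6.1 An equilibrium set which is not closed

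Two scalar players have $\theta_\nu(x)=-x_\nu$ and share the constraint

$$g(x)=(x_1+x_2-1)\big(\|x-(0.8,0.8)\|^2-0.01\big)\le0.$$

The feasible set is the disjoint union of a triangle and a disk. A point on the hypotenuse is an equilibrium precisely if neither player can jump into the disk. Thus $E$ consists of the upper right quarter of the circle and the points

$$(u,1-u),\qquad u\in[0,0.1)\cup(0.3,0.7)\cup(0.9,1].$$

At the four missing endpoints, one player can improve by moving to an isolated feasible point. Adding these endpoints to $E$ gives $W_0$.

In the relative interior of the four arcs, both partial derivatives of $g$ are positive and best responses are unique. These points are regular, with $I_1=I_2=\{1\}$ and $\lambda_1^\nu=1/\partial_\nu g$. Hence Algorithm 1 terminates by Theorem 4.3(c), without any perturbation.

### 6.2 Linear perturbations do not suffice

Let $m=0$ and $|c_1|,|c_2|<1/2$, and consider the matching pennies game

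$$\theta_1=(x_1-\tfrac12)(x_2-\tfrac12)+c_1x_1,\qquad\theta_2=-(x_1-\tfrac12)(x_2-\tfrac12)+c_2x_2.$$

It has the equilibrium $\bar x=(\frac12+c_2,\frac12-c_1)$. There, each player's strategy cancels the linear term of the other, and both players are indifferent.

**Proposition 6.1.** *For every such $(c_1,c_2)$, every $k$ and every finite set $V\subset\widehat\Omega$, there are $C^\infty$ games without any equilibrium which are arbitrarily $C^k$-close to this game and agree with it near $V$.*

*Proof.* Take a smooth function $\pi\ge0$, $\pi\ne0$, whose support lies in $(0,1)$ and avoids $\bar x_1$ and the first coordinates of the points in $V$. Replace $\theta_1$ with $\theta_1-a\pi(x_1)$ for small $a>0$, and suppose that $x$ is an equilibrium.

If $x_1>\bar x_1$, then $x_2=1$, which forces $x_1=0$. If $x_1<\bar x_1$, then $x_2=0$, which forces $x_1=1$. If $x_1=\bar x_1$, stationarity for player 1 gives $x_2=\bar x_2$, and any point with $\pi>0$ is a better response. Each case is a contradiction. □

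Consider any method that accesses the data through values and derivatives at finitely many points, and whose answers are correct on a $C^k$-neighborhood of these games. By Proposition 6.1, it terminates on none of them. The quadratic terms in (2) therefore cannot simply be dropped.

### 6.3 The dependence on the noise level

The classical hidden bump argument [13] shows that an exponent of order $1/k$ in $\phi$ is unavoidable for $C^k$ data. Let $m=0$, $G=0$ and $\tau=1/4$, and let $p$ be uniform on $[-1/\phi,1/\phi]^q$ with $\phi$ large. The players' problems are decoupled, and $E(G_p)$ is almost surely a singleton.

Suppose that a method stops after fewer than $\phi^{n_1/k}/C_k$ evaluations. For a suitable $C_k$, the first blocks of its evaluation points miss two balls in $\Omega_1$ at distance at least $1/3$ from each other. Each ball is large enough to support a bump of $C^k$-norm at most one whose height exceeds the oscillation of player 1's perturbed objective.

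Subtracting either bump from that objective leaves all evaluations unchanged, and places $x^1$ in the corresponding ball at every equilibrium. No list satisfies (1) for both games.

## 7 Conclusions

For almost every quadratic perturbation of a sufficiently smooth inequality-constrained GNEP on a box, the set of exact equilibria can be enclosed with a certified Hausdorff error. Convexity, constraint qualifications and finiteness of this set are not required. For such generic data this answers the question on generalized problems raised in [11], and it removes the need to pass to $\varepsilon$-equilibria.

Several limitations remain. The guarantees of Section 5 concern the perturbed game, whose equilibria are in general only approximate equilibria of the nominal one in the sense of (3). The order $k_0$ and the exponents are large, and we do not know the least smoothness for which Theorem 5.4 holds. Equality constraints and integer variables are not covered. Finally, the complexity bounds are for fixed $n$ and $m$, and we have not implemented the method. Since Theorem 4.3 uses only properties (D) and (I), a natural next step is to realize these tests by interval methods.

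## References

[1] S. Basu, R. Pollack, M.-F. Roy, *On the combinatorial and algebraic complexity of quantifier elimination*, Journal of the ACM, 43 (1996), 1002–1045

[2] D. Cortild, C. Cartis, *From worst-case to smoothed complexity in continuous optimization*, arXiv:2611.14282 (2026)

[3] F. Cucker, A.A. Ergür, J. Tonelli-Cueto, *Plantinga-Vegter algorithm takes average polynomial time*, arXiv:1901.09234 (2019)

[4] A. Daniilidis, C.H.J. Pang, *Continuity and differentiability of set-valued maps revisited in the light of tame geometry*, Journal of the London Mathematical Society, 83 (2011), 637–658

[5] D. Dorsch, H.Th. Jongen, V. Shikhman, *On structure and computation of generalized Nash equilibria*, SIAM Journal on Optimization, 23 (2013), 452–474

[6] K. Du, R.B. Kearfott, *The cluster problem in multivariate global optimization*, Journal of Global Optimization, 5 (1994), 253–265

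[7] A. Duguet, T. Harks, M. Schmidt, J. Schwarz, *Branch-and-cut for mixed-integer Nash equilibrium problems*, arXiv:2506.02520, version of November 2026

[8] F. Facchinei, C. Kanzow, *Generalized Nash equilibrium problems*, 4OR, 5 (2007), 173–210

[9] M.K. Fort, *Points of continuity of semi-continuous functions*, Publicationes Mathematicae Debrecen, 2 (1951), 100–102

[10] Z. Jing, X. Tang, W. Zhao, G. Zhou, *Second-order optimality conditions and local solutions for generalized Nash equilibrium problems of polynomials*, arXiv:2612.35080 (2026)

[11] P. Kirst, S. Schwarze, O. Stein, *A branch-and-bound algorithm for non-convex Nash equilibrium problems*, Optimization Online, December 2022 (the version discussed here); journal version in SIAM Journal on Optimization, 34 (2024)

[12] B.J. Kubica, A. Woźniak, *An interval method for seeking the Nash equilibria of non-cooperative games*, Lecture Notes in Computer Science, 6068 (2010)

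[13] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983)

[14] A. Neumaier, *Interval Methods for Systems of Equations*, Cambridge University Press (1990)

[15] J. Nie, X. Tang, S. Zhong, *Rational generalized Nash equilibrium problems*, SIAM Journal on Optimization, 33 (2023), 1587–1620

[16] J. Renegar, *On the computational complexity and geometry of the first-order theory of the reals, Parts I–III*, Journal of Symbolic Computation, 13 (1992), 255–352

[17] S. Schwarze, O. Stein, *The improvement function reformulation for graphs of minimal point mappings*, Journal of Optimization Theory and Applications, 208 (2026), article 99

[18] S. Schwarze et al., *A branch-and-bound algorithm for the computation of optimal point mappings of parametric optimization problems*, preprint, Optimization Online

[19] V. Shikhman, *On local uniqueness of normalized Nash equilibria*, arXiv:2205.13878 (2022)

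[20] D.A. Spielman, S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, Journal of the ACM, 51 (2004), 385–463

[21] J.E. Spingarn, R.T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Mathematics of Operations Research, 4 (1979), 425–430

[22] A.F. Timan, *Theory of Approximation of Functions of a Real Variable*, Pergamon Press (1963)

[23] L.N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM (2013)

[24] W.-T. Wu, J.-H. Jiang, *Essential equilibrium points of n-person non-cooperative games*, Scientia Sinica, 11 (1962), 1307–1322

[25] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Mathematische Annalen, 264 (1983), 495–515
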